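# Who Needs Heights? A Short Correctness Proof for Hearsay When Payments Are Covered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hearsay, due to Georghiades, Streit, and Garg, is a monetary system for $N$ agents that runs without consensus. Its correctness theorem asserts Validity, Agreement, and Integrity when fewer than $N/3$ agents are Byzantine and the remaining, rational, agents follow the protocol. We derive this theorem from one balance identity and one induction on the events of a run, and we prove the broadcast guarantees from the broadcast rules. The idea is to treat a rational agent's broadcast as an early announcement that its transaction commits, so that Validity and Agreement become one statement. We assume that payments are *covered*: a rational payer's balance suffices for all its pending transactions. The original proof tacitly uses a stronger condition. The published description of the protocol has four readings, and our proof applies to all of them. Without covering, we prove the theorem for one reading and refute it for the other three.

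## 1 Introduction

Money can be transferred without consensus. When every account has one owner, the owner can order the withdrawals, and reliable broadcast can make that order known to everyone [2, 4, 7]. Hearsay [6] adapts this design to self-interested agents. It charges a fee for each transaction, punishes an overdraft by keeping the fee and cancelling the payment, and withholds broadcast messages from agents that have not relayed earlier ones.

The punishment makes correctness delicate. Agents execute transactions in different orders, yet they must cancel exactly the same ones. Theorem 5.2 of [6] states that they do, and that the transactions of rational agents are executed. Its proof uses an induction on sequence numbers for Validity. For Agreement it assumes finitely many transactions, defines a recursive dependency closure, a height function, and vectors of balance changes, and runs a second induction. It also relies on a separate theorem about the broadcast layer.

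None of these auxiliary objects is needed. The run already places every transaction after those it depends on, and Validity is the case of Agreement in which the first agent to judge a transaction is its author. This paper contributes:

- A proof of the correctness theorem by one identity and one induction, for compliant rational agents whose payments are covered. It allows infinite runs and shows that every rational agent's transaction is *committed* by all rational agents.
- A direct proof of the broadcast guarantees for compliant agents, retaliation included, so that no result of [6] is assumed.
- A determination of which readings of the protocol need the covering assumption.

Covering holds automatically if an agent executes each of its payments before making the next, which is the situation the original proof treats. The other major theorem of [6], that compliance is a Nash equilibrium, is neither used nor reproved here.

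Section 2 discusses earlier proofs and Section 3 fixes the model. Section 4 treats the broadcast layer. Section 5 describes Hearsay and proves the main theorem. Section 6 drops the covering assumption, and Section 7 concludes.

## 2 Related Work

Guerraoui et al. [7] showed that asset transfer has consensus number one, and they gave a protocol in which each transfer lists the incoming transfers it relies on. Collins et al. [4] built a payment system on this approach. Hearsay keeps such lists and takes its retaliation policy from Aiyer et al. [1]. We know of no proof of its correctness theorem other than the original.

The closest argument to ours is that of Auvolat et al. [2, Lemmas 2 and 3], for a protocol without fees or cancellation. They induct along the order in which one process handles transfers, write each balance as an initial amount plus income minus spending, and treat a process's own transfers separately. We borrow the chronological induction and the accounting. In their protocol an unfunded transfer waits, so a lower bound on the balance suffices. In Hearsay extra income can turn a cancellation into a commit, so an exact formula is needed. We add that formula and the device of counting broadcasts as verdicts.

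Frey et al. [5] generalize [2] using Mazurkiewicz traces, which we do not need. The intuition that deterministic processes with blocking reads are insensitive to scheduling goes back to Kahn [8]. The quorum arguments in Section 4 are Bracha's [3].

## 3 Model

There are $N$ agents, of which at most $t<N/3$ are *Byzantine* and behave arbitrarily. The others are *rational*. Throughout, as in the hypothesis of the theorem, rational agents follow the protocol, including its broadcast layer.

Agents communicate over reliable authenticated channels, and an agent may send to itself. No bound on delays is needed. A run is a finite or infinite sequence of atomic steps. A step of a rational agent that stays enabled is eventually taken.

## 4 Rational Reliable Broadcast

Each agent owns one instance of Rational Reliable Broadcast (RRB). An instance is divided into *slots* $1,2,\dots$, one for each sequence number. A rational owner uses its slots in order, with one message in each.

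### 4.1 RRB Protocol Description

The owner broadcasts $m$ by sending $\mathit{initial}(m)$ to everyone. In each slot, an agent issues at most one echo and at most one ready, each addressed to all agents, and it delivers at most once. Within these limits it obeys Bracha's rules.

- **R1.** On $\mathit{initial}(m)$ from the owner, issue $\mathit{echo}(m)$.
- **R2.** After processing $\mathit{echo}(m)$ from more than $(N+t)/2$ agents, or $\mathit{ready}(m)$ from $t+1$ agents, issue $\mathit{echo}(m)$ and $\mathit{ready}(m)$.
- **R3.** After processing $\mathit{ready}(m)$ from $2t+1$ agents, deliver $m$.

Two queueing rules connect the slots of an instance.

- **Order.** Each sender's echoes are processed in slot order, one per slot and without gaps. The same holds for its readies.
- **Retaliation.** An agent holds back an echo or ready addressed to $q$ until it has processed an echo and a ready from $q$ in every earlier slot.

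This is the protocol specified in words in [6, Section 4], with the strict echo threshold that quorum intersection requires. The listing in Appendix A of [6] cannot be taken literally. For example, it waits for the recipient's messages in the current slot as well, so it never sends a first echo.

### 4.2 RRB Correctness

If a Byzantine owner skips a slot, compliant agents may retaliate against each other forever. Bracha's theorem therefore does not apply as it stands, and we give a full proof.

**Theorem 4.1.** *Suppose no rational agent deviates. Consider slot $s$ of the instance owned by $a$.*

1. *If a rational agent delivers $m$, or if $a$ is rational and broadcasts $m$, then every rational agent delivers $m$ and nothing else.*
2. *If $a$ is rational, a rational agent delivers $m$ only after $a$ has broadcast it.*

*Proof.* Consider any slot. Both thresholds in R2 require more than $t$ senders, so the first rational agent to issue an echo or ready for $m$ does so by R1. Hence $a$ sent $\mathit{initial}(m)$. Since delivery requires a ready from a rational agent, this proves (2).

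The first rational agent to issue $\mathit{ready}(m)$ has processed $\mathit{echo}(m)$ from more than $(N+t)/2$ agents. Two sets of that size share a rational agent, which echoes only once. So all rational readies in a slot, and hence all rational deliveries, carry the same message.

Assume the hypothesis of (1). We show by induction on $r\le s$ that in slot $r$ each rational agent delivers, and processes an echo and a ready from every rational agent. Given this for the earlier slots, neither queueing rule holds a slot-$r$ message between rational agents forever.

At least $t+1$ rational agents issue a ready in slot $r$:

- If a rational agent delivers in slot $s$, it has processed slot-$s$ readies from $t+1$ rational agents. By Order, it has processed their slot-$r$ readies.
- If $a$ is rational and broadcasts in slot $s$, it also broadcasts in slot $r$. All rational agents echo that message. Since $N-t>(N+t)/2$, all of them issue a ready.

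By R2, every rational agent therefore issues an echo and a ready in slot $r$. Every rational agent processes them, and it delivers because $N-t\ge 2t+1$. This completes the induction. By the first two paragraphs, the message delivered in slot $s$ is $m$. ∎

## 5 The Hearsay Protocol

For each agent $a$, every agent stores:

- a balance $B[a]$, with a common initial value $b_a>N\epsilon$, where $\epsilon>0$ is the fee;
- a counter $S[a]$, initially $0$;
- sets $Q[a]$ and $F[a]$ of uncollected payments and fee credits, initially empty.

### 5.1 Rational Reliable Broadcast in Hearsay

A transaction $x$ has an initiator, a recipient, a value, a sequence number, and two finite sets of transactions, $x.\mathit{deps}$ and $x.\mathit{fees}$. We say that $x$ *names* the members of these sets, and we write

$$\mathrm{cost}(x)=x.\mathit{value}+N\epsilon .$$

As is implicit in [6], values are nonnegative, and a transaction with initiator $a$ and sequence number $s$ belongs in slot $s$ of $a$'s instance. Delivered messages of any other form are ignored.

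### 5.2 Protocol Description

**Pay.** An agent $a$ that wishes to pay $v$ proceeds only if $B[a]\ge v+N\epsilon$. It forms a transaction $x$ with its next sequence number, starting from $1$. It moves the contents of $Q[a]$ into $x.\mathit{deps}$. It either moves the contents of $F[a]$ into $x.\mathit{fees}$ or leaves that field empty. It then broadcasts $x$.

**Execute.** An agent executes a delivered transaction $x$ with initiator $a$ and sequence number $s$ when the following hold.

- **C1.** $S[a]=s-1$.
- **C2.** The agent has executed every transaction that $x$ names.
- **C3.** $B[a]\ge N\epsilon$ or $|x.\mathit{fees}|\ge N$.

Execution is one atomic step with three parts.

- **E1.** For each $u\in x.\mathit{deps}\cap Q[a]$, remove $u$ from $Q[a]$ and add $u.\mathit{value}$ to $B[a]$. For each $u\in x.\mathit{fees}\cap F[a]$, remove $u$ from $F[a]$ and add $\epsilon$ to $B[a]$.
- **E2.** If $B[a]<\mathrm{cost}(x)$ or some member of $x.\mathit{deps}$ is marked bad, mark $x$ *bad*. Otherwise *commit* $x$: subtract its value from $B[a]$ and insert it in $Q[x.\mathit{recipient}]$.
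- **E3.** Subtract $N\epsilon$ from $B[a]$, insert $x$ in every $F[j]$, and increment $S[a]$.

We call the outcome of E2 the agent's *verdict* on $x$.

The text and Algorithm 1 of [6] differ in two places, which gives four readings. We allow all four.

- *Enforcement of C3.* The text requires C3, while line 20 of the listing omits it.
- *Self-credit.* In the listing, Pay empties the initiator's own buffers, so E1 later finds nothing to collect at that agent. In the text, the initiator is credited like everyone else. Under this second reading, called *self-credit*, E1 treats the entries moved by Pay as still present until it collects them.

The listing also has strict inequalities in C3. Our proofs apply to that variant when values are positive. They use only that C3 depends on $B[a]$ and $x$ alone and follows from $B[a]\ge\mathrm{cost}(x)$.

**Assumption 1 (Covered payments).** *When a rational agent $a$ broadcasts a transaction, its $B[a]$ is at least the total cost of the transactions it has broadcast and not yet executed, including the new one.*

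If no earlier payment is pending, this is exactly the test in Pay. The Validity proof in [6, Appendix B] works in that case: it identifies the balance tested by Pay with the balance left after all earlier transactions of the payer. Assumption 1 also permits overlapping payments.

### 5.3 Transaction Fees and Balance Updates

Let $x_1,x_2,\dots$ be transactions of $a$ with sequence numbers $1,2,\dots$. Given a rational agent's verdicts, define:

- $D_r$ as the set of committed transactions with recipient $a$ that lie in $x_r.\mathit{deps}$ and in no earlier $x_i.\mathit{deps}$;
- $G_r$ as the set of transactions that lie in $x_r.\mathit{fees}$ and in no earlier $x_i.\mathit{fees}$.

The *credit* and *debit* of $x_r$ are

$$c_r=\sum_{u\in D_r}u.\mathit{value}+\epsilon|G_r|,\qquad
d_r=\begin{cases}\mathrm{cost}(x_r)&\text{if $x_r$ is committed,}\\ N\epsilon&\text{if $x_r$ is bad.}\end{cases}$$

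Thus $c_r$ is determined by $x_1,\dots,x_r$ and the verdicts on $x_r.\mathit{deps}$. The order of execution plays no part.

**Lemma 5.1.** *Let $x_1,x_2,\dots$ be the transactions of $a$ that a rational agent $p$ executes. If $p\ne a$, or under self-credit, part E1 of executing $x_r$ adds exactly $c_r$ to $B[a]$, and whenever $S[a]=k$,*

$$B[a]=b_a+\sum_{r\le k}(c_r-d_r).$$

*In the remaining case, $B[a]$ is at most this amount.*

*Proof.* A transaction $u$ enters the buffers only when $p$ executes it, which by C1 happens at most once. It then enters $F[a]$, and it enters $Q[a]$ exactly when it is committed with recipient $a$. By C2, this precedes the execution of any transaction naming $u$.

If $p\neq a$, or under self-credit, entries leave these two buffers only through E1 for a transaction of $a$. So the first $x_r$ that lists an entry in the corresponding field collects it, and later ones find nothing. The amount collected is $c_r$. In the remaining case, Pay has already removed the entries, and E1 adds $0\le c_r$.

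Finally, E2 and E3 together subtract $d_r$, and only transactions of $a$ change $B[a]$. ∎

### 5.4 Protocol Properties

**Validity.** Each rational agent eventually executes every transaction it broadcasts.

**Agreement.** A transaction executed by one rational agent is eventually executed by all of them. If one commits it, all do.

**Integrity.** No rational agent executes two transactions with the same initiator and sequence number.

**Theorem 5.2.** *Suppose no rational agent deviates and payments are covered. Then Hearsay, under each of the four readings, satisfies Validity, Agreement, and Integrity.*

*Proof.* Integrity holds because executing transaction number $s$ of $a$ requires $S[a]=s-1$ and increments $S[a]$, which never decreases.

Call the following events *announcements*.

- **(A)** A rational agent broadcasts $x$. This announces the verdict "commit" for $x$.
- **(B)** A rational agent executes a transaction $x$ whose initiator is Byzantine. This announces the verdict it reaches.

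By Theorem 4.1(2), any transaction that a rational agent has executed has been announced. Validity and Agreement therefore both follow from this claim:

> Every rational agent executes every announced transaction, with the announced verdict.

We prove the claim by induction on the announcements in the order in which they occur. Let $p$ announce $x=x_s$, with initiator $a$ and sequence number $s$. Let $x_1,\dots,x_{s-1}$ be the earlier transactions of $a$, which $p$ has broadcast in case (A) and executed in case (B). Agent $p$ has also executed every transaction named by $x_1,\dots,x_s$. In case (A) this is because Pay took them from $p$'s buffers, and in case (B) it follows from C2.

So $x_1,\dots,x_{s-1}$ and all these named transactions were announced earlier. By induction, all rational agents execute them with the same verdicts. In particular, $c_1,\dots,c_s$ and $d_1,\dots,d_{s-1}$ are the same for all rational agents.

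Let $q$ be rational. By Theorem 4.1(1), $q$ delivers $x$ and nothing else in its slot. Hence $q$ reaches a state in which $x$ is delivered and satisfies C1 and C2. These conditions and $B[a]$ then stay unchanged until $q$ executes $x$. It remains to check C3 and the verdict.

*Case (A).* Here $p=a$. Let $k<s$ be the value of $S[a]$ at $p$ when it broadcasts $x$. By Lemma 5.1, or trivially if $q=p$, the balance $B[a]$ at $S[a]=k$ is at least as large for $q$ as for $p$. By Assumption 1 it is therefore at least

$$\mathrm{cost}(x_{k+1})+\dots+\mathrm{cost}(x_s).$$

Executing $x_r$ lowers $B[a]$ by at most $\mathrm{cost}(x_r)$, so $q$ has $B[a]\ge\mathrm{cost}(x)$ when $S[a]=s-1$. Thus C3 holds, and the balance test in E2 succeeds because E1 only adds. The members of $x.\mathit{deps}$ came from $p$'s buffer $Q[a]$, so $p$ committed them, and hence so did $q$. Therefore $q$ executes and commits $x$.

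*Case (B).* Neither $p$ nor $q$ is $a$, so Lemma 5.1 is exact for both. They test the same balance in C3 and, after adding $c_s$, the same balance in E2. They also have the same verdicts on $x.\mathit{deps}$. Therefore $q$ executes $x$ with $p$'s verdict. ∎

### 5.5 Implications of Theorem 5.2

Validity alone would allow a compliant payer to be charged for a cancelled payment. The claim in the proof, applied to announcements of type (A), rules this out.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, every transaction broadcast by a rational agent is committed by every rational agent.*

## 6 Uncovered Payments

Pay does not reserve the money for pending transactions, so it does not enforce Assumption 1 when calls overlap. The next theorem shows exactly what survives without the assumption. A property is *guaranteed* if it holds for all initial balances and all runs.

**Theorem 6.1.** *Let $N\ge2$. Suppose no rational agent deviates, but payments need not be covered. Then:*

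1. *Integrity is guaranteed.*
2. *Validity is guaranteed if and only if C3 is not enforced.*
3. *Agreement is guaranteed if and only if the protocol uses self-credit.*

*Proof.* (1) The proof of Integrity did not use Assumption 1.

(2) Suppose C3 is not enforced. A rational agent delivers each of its own transactions and has already executed everything they name. It therefore executes them one after another.

Now suppose C3 is enforced. Let all agents be rational, and let $a$ start with $1+N\epsilon$. Let $a$ make two payments of value $1$, converting no fees, before it executes either. Both pass the test in Pay. Executing the first leaves $B[a]=0$, so the second fails C3 forever.

(3) Under self-credit, Lemma 5.1 is exact for every rational agent and every account. In the proof of Theorem 5.2, take the announcements to be all executions by rational agents. Case (B) then applies to each of them, since it used the Byzantine initiator only to obtain exactness. The claim gives Agreement.

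Without self-credit, modify the run in (2). Before its two calls, $a$ commits a payment of $1+N\epsilon$ made to it by a sufficiently rich agent $b$. The first transaction of $a$ names this payment. Agent $b$ credits it to $a$ and commits both of $a$'s transactions. Agent $a$ does not credit it and has $B[a]=0$ after the first. So $a$ either never executes the second transaction or marks it bad. ∎

Thus the statement of [6, Theorem 5.2] holds with no covering assumption for the reading with self-credit and without C3. For the other three readings it is false unless payments are restricted, and Assumption 1 suffices.

## 7 Discussion and Future Work

Hearsay's correctness rests on the fact that an account changes only through its owner's transactions, by amounts fixed by those transactions and the verdicts. Once that is written as a formula, the order of the run supplies the induction.

*Enforcing the assumption.* An implementation can guarantee Assumption 1 without further messages. Each agent keeps the total cost of its pending transactions and subtracts it from its balance in the test made by Pay.

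*Incentives.* All our results take compliance as a hypothesis. The incentive analysis in [6, Section 6] invokes the correctness theorem, so it would be useful to revisit that analysis with explicit utilities and with overlapping payments among the available strategies.

## References

[1] A. S. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin, and C. Porth. BAR fault tolerance for cooperative services. In *SOSP*, 2005.

[2] A. Auvolat, D. Frey, M. Raynal, and F. Taïani. Money transfer made simple: a specification, a generic algorithm, and its proof. arXiv:2006.12276, 2020.

[3] G. Bracha. Asynchronous Byzantine agreement protocols. *Information and Computation* 75(2):130–143, 1987.

[4] D. Collins et al. Online payments by merely broadcasting messages. In *DSN*, 2020. Extended version: arXiv:2004.13184.

[5] D. Frey, L. Guillou, M. Raynal, and F. Taïani. Process-commutative distributed objects: from cryptocurrencies to Byzantine-fault-tolerant CRDTs. arXiv:2311.13936, 2023.

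[6] Y. Georghiades, R. Streit, and V. Garg. Who needs consensus? A distributed monetary system between rational agents via Hearsay. arXiv:2104.07574, 2021.

[7] R. Guerraoui, P. Kuznetsov, M. Monti, M. Pavlovič, and D.-A. Seredinschi. The consensus number of a cryptocurrency. In *PODC*, 307–316, 2019. Extended version: arXiv:1906.05574.

[8] G. Kahn. The semantics of a simple language for parallel programming. In *IFIP Congress*, 1974.
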